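# Moment Exchange: The Exact Limit of the Duality between Derivative and Feature Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain generalization (DG) methods that match derivatives of the classifier head are often explained by a duality: matching the $n$-th derivative should match the $n$-th moment of the features. We determine how far this duality extends for binary cross-entropy. Suppose the features lie in the unit ball and two domains share $N$ derivatives at a head of norm $M$. Put $\gamma=\sqrt{1+M^2/\pi^2}$. We prove that the even feature moments are then aligned up to order $N/\gamma$ and no further. Below this threshold the moment gap is exponentially small. Above it, the worst-case gap tends to its largest possible value. The same factor determines the exact exponential rate of the worst-case transfer measure. For heads of norm at most $R$, derivative alignment can require order $\Omega(R^2)$ to reach constant accuracy, while feature moments of order $O(R\log R)$ suffice.

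**Table 1:** Consequences of matching derivatives up to order $N$.

| | Hemati et al. (2023) | Chen et al. (2025) | This paper (two classes) |
|---|---|---|---|
| Moments aligned | Weighted, $N=2$ | Order $N$, argued informally | Even orders below $N/\gamma$ |
| Transfer bound | Local | Local | Exact rate on norm balls |
| Matching lower bounds | No | No | Yes |

## 1 Introduction

A classifier trained on a few source domains often fails on a new one. Two families of DG methods respond by making the sources look alike. Feature methods match moments of the learned features (Sun and Saenko, 2016; Zellinger et al., 2017). Derivative methods match derivatives of the loss with respect to the classifier head (Arjovsky et al., 2019; Hemati et al., 2023).

Chen et al. (2025) connect the two families. They bound the transfer measure by the gaps between the first $N$ derivatives, plus a remainder that is small near the optimum. Their Section 4.3 argues that matching the $n$-th derivative amounts to matching the $n$-th feature moment, and their Section 7 asks what higher orders can achieve.

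The $n$-th derivative, however, is a moment weighted by a function of the logit. This weight decays exponentially on confident predictions. We ask how many unweighted moments $N$ derivatives control. Our contributions are:

- *A sharp threshold.* Each moment order costs $\gamma$ derivative orders. The worst-case moment gap jumps from $0$ to its maximum at order $N/\gamma$ (Theorem 1).
- *Examples at every finite order.* Two feature laws on a fixed segment that share about $12N/\gamma$ moments, plus logarithmically many more, can be perturbed slightly so that $N$ derivatives agree exactly (Theorem 2).
- *The price in transfer.* We determine the worst-case transfer measure up to polynomial factors. This separates the two families quadratically (Theorem 3 and Corollary 1).

The lower bounds need only two features, and they hold under the invariant risk minimization (IRM) assumption with a calibrated head. Appendix D discusses related work and the origin of our tools.

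## 2 Preliminaries

A domain $\mu$ is a law of $(x,y)\in\mathbb B\times\{\pm1\}$, where $\mathbb B$ is the closed unit ball of $\mathbb R^d$ and $d\ge2$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm on $\mathbb B$. Constants $c,C>0$ are absolute unless stated otherwise.

With $\psi(t)=\log\cosh(t/2)$, the loss of a head $\theta$ is
$$\mathcal L_\mu(\theta)=\mathbb E_\mu\log(1+e^{-y\theta\cdot x})=\log2-\tfrac12\theta\cdot\mathbb E_\mu[yx]+\mathbb E_\mu\psi(\theta\cdot x).\tag{1}$$
Its Hessian is $\mathbf H_\mu(\theta)=\mathbb E_\mu[\psi''(\theta\cdot x)xx^\top]$. We also use this formula for complex $\theta$. We fix a head $\theta^*=Me_1$ with $M\ge0$ and put
$$\gamma=\sqrt{1+M^2/\pi^2}.$$

### 2.1 Derivative Alignment and Moment Gaps

**Definition 1 (aligned domains).** Let $N\ge2$. Domains $\mu,\mu'$ are *$N$-aligned* if $\theta^*$ minimizes both losses and $\nabla^j\mathcal L_\mu(\theta^*)=\nabla^j\mathcal L_{\mu'}(\theta^*)$ for $2\le j\le N$.

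Mixtures of aligned sources are aligned with each source. Our upper bounds therefore cover every target in the convex hull of the sources.

Replacing $(x,y)$ by $(-x,-y)$ preserves the loss and negates every odd moment of $x$. So only even moments can be controlled. We normalize them with the Chebyshev polynomials $T_j$.

**Definition 2 (moment gap).** Let
$$\mathrm D_n(\mu,\mu')=\max_{j\le n,\ j\text{ even}}\ \sup_{|v|=1}\big|\mathbb E_\mu T_j(v\cdot x)-\mathbb E_{\mu'}T_j(v\cdot x)\big|,$$
and let $\mathcal D(n,N)$ be its supremum over $N$-aligned pairs.

The gap lies in $[0,2]$. It vanishes exactly when the even moment tensors agree up to order $n$.

### 2.2 Transfer Measures

**Definition 3 (transfer measure; Zhang et al., 2021).** For a set of heads $\Gamma$,
$$\mathrm T_\Gamma(\mu\|\mu')=\sup_{\theta\in\Gamma}\Big[\mathcal L_{\mu'}(\theta)-\inf_\Gamma\mathcal L_{\mu'}-\mathcal L_\mu(\theta)+\inf_\Gamma\mathcal L_\mu\Big].$$

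We take $\Gamma=\{|\theta|\le R\}$ with $R\ge M$, and write $\mathcal E(R,N)$ for the supremum of $\mathrm T_\Gamma$ over $N$-aligned pairs. When $\theta^*$ minimizes both losses, (1) gives
$$\mathrm T_\Gamma(\mu\|\mu')=\sup_{\theta\in\Gamma}(\mathbb E_{\mu'}-\mathbb E_\mu)K_\theta,\tag{2}$$
where $K_\theta(x)=\psi(\theta\cdot x)-\psi(\theta^*\cdot x)-\psi'(\theta^*\cdot x)(\theta-\theta^*)\cdot x$. Since $|\psi'|\le1/2$, we have $\|K_\theta\|\le2R$.

## 3 Theory of Moment Exchange

We first state one tool for upper bounds and one for lower bounds. We then give the results on moments and on transfer. Propositions, theorems and corollaries are proved in Appendices A, B and C respectively.

### 3.1 Propagating and Constructing Alignment

Given $R>0$, define $r,\rho\in(0,1)$ by
$$R=\frac{2\pi r}{1-r^2},\qquad \frac{1-\rho}{1+\rho}=\frac1\gamma\cdot\frac{1-r}{1+r}.\tag{3}$$

**Proposition 1 (Hessian gap at other heads).** Suppose the derivatives of orders $2,\dots,N$ of $\mathcal L_\mu$ and $\mathcal L_{\mu'}$ agree at $\theta^*$. For real unit vectors $v,v'$ and complex $|\omega|\le r$,
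$$\Big|v'^\top(\mathbf H_{\mu'}-\mathbf H_\mu)\Big(\frac{2\pi\omega}{1-\omega^2}v\Big)v'\Big|\le A:=240N^4(1-r)^{-4}\rho^{N-1}.$$

For lower bounds, let $V_N$ be the span of the functions $x^\beta\psi^{(|\beta|)}(Mx_1)$, over multi-indices with $2\le|\beta|\le N$.

**Proposition 2 (constructing aligned domains).** Two feature laws that agree in expectation on $V_N$ can be labelled so that they become $N$-aligned. For every continuous $F$ on $\mathbb B$, some $N$-aligned pair satisfies
$$(\mathbb E_{\mu'}-\mathbb E_\mu)F=2\operatorname{dist}(F,\mathbb R+V_N),$$
where distance is measured in $\|\cdot\|$.

### 3.2 The Exchange Rate

**Theorem 1 (sharp threshold).**

(a) If $0<\eta<1$ and $n\le(1-\eta)N/\gamma$, then
$$\mathcal D(n,N)\le C\eta^{-3}N^5\exp\big(-\tfrac43\eta^{3/2}N/\gamma\big).$$

(b) For fixed $M$ and $\alpha>1/\gamma$,
$$\lim_{N\to\infty}\mathcal D(\lfloor\alpha N\rfloor,N)=2.$$

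The order-for-order duality thus holds only at $\theta^*=0$. At $M=30$, each moment order costs about $9.6$ derivative orders. The moment that fails in (b) is taken orthogonally to $\theta^*$, in a direction that the invariant predictor ignores.

### 3.3 Failure at Finite Order

Theorem 1(b) is asymptotic. The next result holds at every order.

**Theorem 2 (aligning given feature laws).** Let $P,P'$ be laws of $x=(1/2,u/2)$ with $u\in[-1,1]$. In each case below, there are $N$-aligned domains whose feature laws are within total variation $\varepsilon$ of $P$ and $P'$.

(a) The first $n$ moments of $u$ agree, and $\varepsilon=C(N\gamma)^4e^{8N/\gamma}2^{-n}$.

(b) The laws are arbitrary, $M\ge2$, and $\varepsilon=C_NM^Ne^{-M/2}$, where $C_N$ depends only on $N$.

### 3.4 The Price in Transfer Measure

**Theorem 3 (exact transfer rate).** For $R\ge\max(1,M)$, $N\ge2$ and $\rho$ as in (3),
$$c(NR)^{-8}\rho^N\le\mathcal E(R,N)\le C(NR)^6\rho^N.$$
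Moreover, $\mathcal E(R,N)\ge c\exp(-CN/(\gamma R))$.

**Corollary 1 (quadratic separation).** Let $R\ge\max(1,M)$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant. The least $N$ with $\mathcal E(R,N)\le\varepsilon$ satisfies
$$c\,\gamma R\log(1/\varepsilon)\le N\le C\,\gamma R\log(R/\varepsilon).$$
In contrast, two domains with common minimizer $\theta^*$ have $\mathrm T_\Gamma\le\varepsilon$ once their even feature moments agree up to order $CR\log(R/\varepsilon)$.

Taking $M=R$ and constant $\varepsilon$ gives orders $\Omega(R^2)$ and $O(R\log R)$.

## 4 Consequences for Existing Methods

**Hessian matching and covariance matching.** Apply Theorem 2(b) with $u=0$ under $P$ and $u$ uniform on $\{\pm1\}$ under $P'$. At $\theta^*$, the population gradient and Hessian penalties of Chen et al. (2025) are exactly zero. For large $M$, the variance of $x_2$ is nevertheless near $0$ in one domain and near $1/4$ in the other. Adding any fixed number of derivatives does not repair this.

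**Higher-order alignment.** Theorem 3 shows that the transfer measure tends to zero with the order at every radius, without a smallness assumption. It also shows that no bound based only on $N$-alignment and the two norms can improve the rate $\rho$.

## 5 Limitations and Future Directions

We treat two classes, exact population alignment and norm balls of heads. Chen et al. (2025) use sublevel sets of strongly convex losses, and our results do not contradict their local expansion. Our examples have no intercept and no uniform strong convexity constant. The exchange rate for three or more classes remains open, as does the logarithmic gap in Corollary 1.

## 6 Conclusions

For binary cross-entropy, derivative matching controls even feature moments at the exchange rate $\sqrt{1+M^2/\pi^2}$, and this rate cannot be improved. The same factor governs the order needed for transfer. The two kinds of matching therefore separate as the head grows.

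## A Proof of Propositions

Throughout the appendices, $k$ runs over the odd positive integers, $\mathrm m$ is the Möbius function, and $\phi(t)=\log(1+t^2/\pi^2)$. The product formula for $\cosh$ and Möbius inversion give
$$\psi(t)=\sum_k\phi(t/k),\qquad\phi(t)=\sum_k\mathrm m(k)\psi(t/k).\tag{4}$$
Both series may be differentiated termwise. Define $a\in[0,1)$ by $M=2\pi a/(1-a^2)$. Then
$$\gamma=\frac{1+a^2}{1-a^2},\qquad\rho=\frac{r+a^2}{1+a^2r}.$$

### Proof of Proposition 1

**Bidisc coordinates.** Choose a unit vector $e_2\perp e_1$ with $v=\cos\varphi\,e_1+\sin\varphi\,e_2$. For $\zeta$ in the open unit bidisc, put
$$\theta(\zeta)=\frac{\pi}{1-\zeta_1\zeta_2}\big((\zeta_1+\zeta_2)e_1-i(\zeta_1-\zeta_2)e_2\big).$$
Then $\theta(\pm(a,a))=\pm\theta^*$ and $\theta(\omega e^{i\varphi},\omega e^{-i\varphi})=2\pi\omega v/(1-\omega^2)$.

For $x\in\mathbb B$, let $z=x_1+ix_2$. Direct expansion gives
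$$1+\frac i\pi\theta(\zeta)\cdot x=\frac{\det(I+U\operatorname{diag}\zeta)}{1-\zeta_1\zeta_2},\qquad U=\begin{pmatrix}i\bar z&\sqrt{1-|z|^2}\\\sqrt{1-|z|^2}&iz\end{pmatrix}.$$
Since $U$ is unitary, the left side has modulus at least $(1-|\zeta|_\infty)^2/2$. Apply this to the points $\pm x/k$. With $\phi''(t)=-(t+i\pi)^{-2}-(t-i\pi)^{-2}$ and $\sum_kk^{-2}=\pi^2/8$, equation (4) yields
$$|\psi''(\theta(\zeta)\cdot x)|\le(1-|\zeta|_\infty)^{-4}.$$

Hence $H(\zeta)=v'^\top(\mathbf H_{\mu'}-\mathbf H_\mu)(\theta(\zeta))v'$ is holomorphic and bounded by $2(1-|\zeta|_\infty)^{-4}$. It is even, so it vanishes to order at least $N-1$ at both points $\pm(a,a)$.

**A disc through both zeros.** Put $b=\sqrt\rho$ and $t=a(1-r\rho)/b$. For $|\epsilon|=1$, let
$$B_\epsilon(\lambda)=\frac{t\lambda+\epsilon(\lambda^2-r)}{1-r\lambda^2+\epsilon t\lambda}.$$
We have
$$\frac{t^2}{(1-r)^2}=\frac{a^2(1+r)^2}{a^2(1+r)^2+r(1-a^2)^2}<1,$$
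so $B_\epsilon$ has no pole in the closed unit disc. It has modulus one on the circle. Also $B_\epsilon(0)=-\epsilon r$, and $\rho-r=a^2(1-r\rho)$ gives $B_\epsilon(\pm b)=\pm a$. By the Schwarz–Pick lemma, $1-|B_\epsilon(\lambda)|\ge(1-r)(1-|\lambda|)/2$.

The function $H(B_{\epsilon_1}(\lambda),B_{\epsilon_2}(\lambda))$ is therefore bounded by $32N^4(1-r)^{-4}$ on $|\lambda|\le\tau:=1-1/N$. It has zeros of order at least $N-1$ at $\pm b$. Jensen's inequality gives
$$|H(-\epsilon_1r,-\epsilon_2r)|\le32N^4(1-r)^{-4}(b/\tau)^{2(N-1)},$$
and this is trivial if $b\ge\tau$. Since $\tau^{-(N-1)}\le e$, the right side is at most $A$. The maximum principle extends the bound to $|\zeta|_\infty\le r$. ∎

### Proof of Proposition 2

Label both laws so that $\mathbb E[y\mid x]=\tanh(\theta^*\cdot x/2)$. By (1), both gradients vanish at $\theta^*$, and the derivatives of orders $2,\dots,N$ are expectations of elements of $V_N$.

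For the second claim, we may assume that the distance is positive. The Hahn–Banach and Riesz theorems give a signed measure $\sigma$ of norm one that annihilates $\mathbb R+V_N$, with $\int F\,d\sigma$ equal to the distance. Take the probability laws $2\sigma^-$ and $2\sigma^+$. ∎

## B Proof of Theorems

We use the following classical facts for a polynomial $p$ of degree at most $m$ with $|p|\le1$ on $[-1,1]$.

- Markov's inequality gives $|p'|\le m^2$ on $[-1,1]$. The same bound holds for the gradient of a polynomial bounded by one on the unit disc (Kellogg, 1928).
- Bernstein's inequality gives $|p(s)|\le(2+\sqrt5)^m$ for complex $|s|\le2$.

The Fejér kernel $\mathrm{Fej}_L(\vartheta)=\sum_{|l|<L}(1-|l|/L)e^{il\vartheta}$ is nonnegative. Finally, for $|\omega|<1$ and $t=\cos\vartheta$,
$$\phi\Big(\frac{2\pi\omega t}{1-\omega^2}\Big)=-2\log(1-\omega^2)+2\sum_{j\ge1}\frac{(-1)^{j+1}}j\omega^{2j}T_{2j}(t),\tag{5}$$
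because $(1-\omega^2)^2+4\omega^2t^2=(1+\omega^2e^{2i\vartheta})(1+\omega^2e^{-2i\vartheta})$.

### B.1 Auxiliary Lemmas

These lemmas serve the lower bounds, for which we take $d=2$. Padding with zero coordinates covers larger $d$.

For a linear functional $\Lambda$ acting on functions of $\theta$, write $\Lambda\psi$ for $x\mapsto\Lambda[\psi(\theta\cdot x)]$, and define $\Lambda\phi$ likewise. Every $f\in V_N$ equals $\Lambda\psi$, where $\Lambda$ combines derivatives of orders $2,\dots,N$ at $\theta^*$. Its *companion* is
$$g=\Lambda\phi=\frac{Q(x)}{(1+M^2x_1^2/\pi^2)^N}.$$
Here $Q$ is an even polynomial of degree at most $2N$ with $Q(0)=0$. By (4),
$$f(x)=\sum_kg(x/k),\qquad g(x)=\sum_k\mathrm m(k)f(x/k).\tag{6}$$

**Lemma 1 (stable inversion).** Let $h$ be even, with $h(0)=0$ and $\|h\|\le\varepsilon$, and let $0<s_0\le1$. Suppose that for each unit $v$, the map $s\mapsto h(sv)$ is holomorphic and bounded by $B$ on $|s|\le2s_0$. Then
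$$\sum_k|h(x/k)|\le Cs_0^{-1}\varepsilon\log^2(2+B/\varepsilon)\qquad(x\in\mathbb B).$$

*Proof.* Let $p$ be the Taylor polynomial of $h(s_0sv)$ of degree $m=\lceil\log_2(2+B/\varepsilon)\rceil$. By Cauchy's estimates, its error on $[-1,1]$ is at most $\varepsilon s^2$. Thus $|p|\le2\varepsilon$, and Markov's inequality gives $|p''|\le2\varepsilon m^4$. As $p(0)=p'(0)=0$, we get $|h(x)|\le\varepsilon\min(1,2m^4|x|^2/s_0^2)$. Sum this bound over the points $x/k$. ∎

**Lemma 2 (the companion).** Let $f\in V_N$ have companion $g$.

1. $|f(sv)|\le C^N\|g\|$ for unit $v$ and complex $|s|\le1/(2\gamma)$.
2. $\|g\|\le C\gamma^2N^2\|f\|$.
3. $|g(x)|\le C\gamma^2N^2|x|^2\|g\|$ for complex $x$ with $|\operatorname{Re}x|\le1/2$ and $|\operatorname{Im}x|\le1/(2\gamma N)$.
4. On $\mathbb B$, the derivatives of $g$ up to order four are bounded by $C_MN^{12}\|g\|$, where $C_M$ depends only on $M$.

*Proof.* Consider $x=x^0+sv$, with real $|x^0|\le1/2$ and complex $|s|\le1/(2\gamma)$. Each modulus $|1\pm iMx_1/\pi|$ stays between $1/2$ and $3/2$ times its value at $s=0$. Bernstein's inequality for $Q$ on the real segment $|s|\le1/(4\gamma)$ therefore gives
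$$|g(x^0+sv)|\le C^N\|g\|.\tag{7}$$

For part 1, take $x^0=0$. The Schwarz lemma gives $|g(sv/k)|\le C^N\|g\|/k^2$, and we sum using (6).

For part 2, the case $f=0$ follows from (6). Otherwise put $X=\|g\|/\|f\|$. Lemma 1 and part 1 give $X\le C\gamma\log^2(2+C^NX)\le C\gamma(N^2+\sqrt X)$. Hence $X\le C\gamma^2N^2$.

For part 3, use the upper half of the disc $|s|\le1/(2\gamma)$. We have $|g|\le\|g\|$ on its diameter and (7) on its arc. At $s=it$ with $0\le t\le1/(2\gamma N)$, the arc has harmonic measure at most $C/N$. So $|g|\le C\|g\|$ on the stated set. This proves the claim for $|x|\ge1/(2\gamma N)$, and the Schwarz lemma handles smaller $x$.

For part 4, each point of $\mathbb B$ lies in a closed disc of radius $1/N$ inside $\mathbb B$. On that disc, the denominator of $g$ varies by a factor of at most $C_M$. Each derivative of its reciprocal costs a factor $C_MN$. By Kellogg's inequality, each derivative of $Q$ costs at most $4N^3$. ∎

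**Lemma 3 (restricted range).** Let $p$ have degree at most $m$, with $|p(t)|e^{-t}\le1$ on $[0,2m]$. At $t=m(1+\cosh s)$ with $s>0$, we have $|p(t)|e^{-t}\le e^{-m(\sinh s-s)}$.

*Proof.* The function $z^mp\big(m+\frac m2(z+z^{-1})\big)e^{-m(1+z)}$ is entire and bounded by one on $|z|=1$. Evaluate it at $z=e^{-s}$. ∎

### B.2 Proof of Theorem 1(a)

Fix a unit $v$ and let $J(s)=(\mathbb E_{\mu'}-\mathbb E_\mu)\phi(s\,v\cdot x)$. The map $\omega\mapsto2\pi\omega/(1-\omega^2)$ sends the unit disc conformally onto the star-shaped domain $\mathbb C\setminus\pm i[\pi,\infty)$. By the Schwarz lemma, the image $S$ of $|\omega|\le r$ is also star-shaped. It lies in $|s|\le R$.

On $S$, equation (4) and Proposition 1 give $|J''|\le A\sum_kk^{-2}$. Since $J(0)=J'(0)=0$, we get $|J|\le R^2A$ there. Cauchy's estimates in (5) now yield
$$\mathrm D_n\le nR^2r^{-n}A.$$

Choose $r=e^{-2\sqrt\eta}$. Then $R$ and $(1-r)^{-1}$ are at most $C/\sqrt\eta$. By (3),
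$$\log\rho\le-\frac2\gamma\tanh\sqrt\eta\le-\frac{2\sqrt\eta}{\gamma}\Big(1-\frac\eta3\Big).$$
Substituting $n\le(1-\eta)N/\gamma$ finishes the proof. ∎

### B.3 Proof of Theorem 1(b)

Let $n$ be the largest even integer at most $\alpha N$. By Proposition 2, it suffices to show that $\operatorname{dist}(T_n(x_2),\mathbb R+V_N)\to1$.

Let $c_0+f$ be a best approximation. Then $\|c_0+f\|\le2$ and $f(0)=0$, so $|c_0|\le2$ and $\|f\|\le4$. Let $g$ be the companion of $f$. In this proof, constants may depend on all fixed parameters, and *negligible* means $O(N^{-p})$ for every $p$.

**Step 1: a gap in the spectrum of $g$.** Map $u\in\mathbb R^3$ into $\mathbb B$ by
$$x(u)=\frac{(2u_1,\ 1-|u|^2)}{1+|u|^2},$$
and let $G(u)=g(x(u))$. The derivatives of $x(u)$ of order $j\ge1$ are $O((1+|u|)^{-1-j})$. Lemma 2 therefore gives $\|\Delta^2G\|_{L^1}\le CN^{14}$, where $\Delta$ is the Laplacian.

With $\beta=\theta/\pi$, completing the square gives
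$$1+i\beta\cdot x(u)=(1-i\beta_2)\,\frac{(u_1-b)^2+u_2^2+u_3^2+\lambda^2}{1+|u|^2},$$
$$b=\frac{-i\beta_1}{1-i\beta_2},\qquad\lambda=\frac{\sqrt{1+|\beta|^2}}{1-i\beta_2}.$$
At $\theta=\pm\theta^*$ we have $b=\mp iM/\pi$, and $\lambda=\gamma$ for both signs.

The Fourier transform of $\Delta^2\log((u_1-b)^2+u_2^2+u_3^2+\lambda^2)$ is
$$-4\pi^2|\xi|(1+\lambda|\xi|)e^{-\lambda|\xi|-ib\xi_1}.\tag{8}$$
To see this for real $b$ and $\lambda>0$, translate to $b=0$ and put $Y=|u|^2+\lambda^2$. Then $\Delta\log Y=2/Y+4\lambda^2/Y^2$. The transforms of $1/Y$ and $1/Y^2$ are $2\pi^2e^{-\lambda|\xi|}/|\xi|$ and $\pi^2e^{-\lambda|\xi|}/\lambda$. Formula (8) extends analytically to $\operatorname{Re}\lambda>|\operatorname{Im}b|$, where the quadratic has no real zero. This region contains the parameters of $\pm\theta^*$.

Now write $\phi(\theta\cdot x)=\sum_\pm\log(1\pm i\beta\cdot x)$ and apply $\Delta^2$ and $\Lambda$. The terms independent of $u$ or of $\theta$ disappear. By (8), for each fixed $\xi_1$, the transform $\widehat{\Delta^2G}(\xi)$ is $e^{-\gamma|\xi|}$ times a polynomial of degree at most $N+2$ in $|\xi|$. It is bounded by $CN^{14}$ as $|\xi|$ ranges over $[|\xi_1|,\infty)$.

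Apply Lemma 3 with $t=\gamma(|\xi|-|\xi_1|)$. For fixed $\eta>0$ and large $N$, we obtain
$$|\widehat{\Delta^2G}(\xi)|\le e^{-cN}\quad\text{whenever}\quad|\xi|-|\xi_1|\ge2(1+\eta)N/\gamma.\tag{9}$$

**Step 2: wave packets in the gap.** Let $q=N^{-1/4}$. Let $\mathcal G$ be the Gaussian density on $\mathbb R^3$ with mean $u^0=(0,q,0)$ and covariance $N^{-3/2}I$. Put
$$\Phi(u)=2n\arctan q+\kappa(u_2-q),\qquad\kappa=\frac{2n}{1+q^2}=(2\alpha+o(1))N.$$
We claim that for each fixed integer $l\ne0$, the packet $W=\mathcal Ge^{il\Phi}$ satisfies
$$\int\big(c_0+f(x(u))\big)W(u)\,du\to0.\tag{10}$$
By conjugation, assume $l>0$. The integral of $W$ is negligible, which handles $c_0$. We treat $g$ and $f-g$ separately.

*The term $g$.* The transform $\widehat W$ is a modulated Gaussian of width $N^{3/4}$ centred at $(0,l\kappa,0)$. Choose $\delta>0$ with $2\alpha-5\delta>2/\gamma$. Take a smooth cutoff at scale $N$ that equals one within distance $\delta N$ of this centre and vanishes beyond $2\delta N$. Write $W=W_1+W_2$, where $\widehat W_1$ is $\widehat W$ times the cutoff.

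The support of $\widehat W_1$ and its reflection lie in a region of the form (9). Writing $W_1=\Delta^2(\Delta^{-2}W_1)$ and using Parseval's identity shows that $\int GW_1$ is negligible. The derivatives of $\widehat W_2$ up to order four have negligible $L^1$ norms, by the Gaussian tail bound. Hence $\sup_u(1+|u|)^4|W_2(u)|$ is negligible, and so is $\int GW_2$.

*The term $f-g=\sum_{k\ge3}g(\cdot/k)$.* Restricting to the cube $|u-u^0|_\infty\le q$ changes the integral negligibly. Shift the $u_2$ contour up by $h=N^{-7/8}$, continuing $x(u)$ as a rational function.

In the region swept out, $\partial x/\partial u_2=O(q)$. Therefore $|\operatorname{Im}x|=O(qh)=o(1/N)$ and $|\operatorname{Re}x|\le3/2$. Parts 2 and 3 of Lemma 2, applied to each $x/k$, bound $f-g$ by $CN^4$ there. On the shifted contour, $|\mathcal G|$ grows by a bounded factor, while $|e^{il\Phi}|\le e^{-cN^{1/8}}$. On the vertical sides, $\mathcal G$ is negligible. This proves (10).

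**Step 3: the Chebyshev moment lies in the gap.** We have $T_n(x_2(u))=\cos(2n\arctan|u|)$. On $|u-u^0|\le N^{-3/4}\log N$, the phase has Hessian $O(N/q)$ and linearization $\Phi$. Hence $\int|T_n(x_2(u))-\cos\Phi|\,\mathcal G\,du\to0$.

Fix $L\ge2$ and let $\Omega=\frac12\big(\mathrm{Fej}_L(\Phi)-\mathrm{Fej}_L(\Phi+\pi)\big)$. This function contains only odd harmonics of $\Phi$. Every nonzero harmonic has negligible integral against $\mathcal G$, and $|\Omega|$ is at most the average of the two kernels. Thus
$$\int|\Omega|\,\mathcal G\le1+o(1),\qquad\int\Omega\cos\Phi\ \mathcal G=1-\frac1L+o(1).$$
Integrate $T_n(x_2)-c_0-f$ against $\Omega\mathcal G$ and use (10). The lower limit of the distance is at least $1-1/L$. Let $L\to\infty$. ∎

### B.4 Proof of Theorem 2

It suffices to bound the norm of the functional $P'-P$ on $\mathbb R+V_N$ by $\varepsilon$. Indeed, Hahn–Banach then represents it by a signed measure $\sigma$ of total mass zero and norm at most $\varepsilon$. The measures $P+\sigma^+$ and $P'+\sigma^-$ have equal mass and agree on $V_N$. We normalize them and apply Proposition 2.

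Since $f(0)=0$ gives $\|f\|\le2\|c_0+f\|$, we only need to bound the functional on $V_N$.

**Part (a).** Let $g$ be the companion of $f\in V_N$. We first show that, for real $|x_1|\le1/2$ and complex $u$,
$$|g(x_1,u/2)|\le\|g\|e^{2N|u|/w},\qquad w=\sqrt{1+M^2x_1^2/\pi^2}.\tag{11}$$

Write $u=\cos(\vartheta_0+it)$ with $t\ge0$, so that $\sinh t\le|u|$. The curve
$$\vartheta\mapsto\Big(\frac{x_1\cos\vartheta}{\cosh t},\ \frac{\cos(\vartheta_0+\vartheta)}2\Big)$$
lies in $\mathbb B$ for real $\vartheta$, and it reaches $(x_1,u/2)$ at $\vartheta=it$.

Put $b=Mx_1/(\pi\cosh t)$ and $E(\vartheta)=\sqrt{1+b^2}\cos\vartheta-i\sin\vartheta$. Along the real curve, $Q$ is a trigonometric polynomial of degree at most $2N$, bounded by $\|g\||E|^{2N}$. The function $e^{i\vartheta}E$ is a polynomial in $e^{i\vartheta}$ with no zero in the closed unit disc. So the maximum principle applies to $Q/E^{2N}$. As $E(it)=\sqrt{w^2+\sinh^2t}+\sinh t\le we^{|u|/w}$, we obtain (11).

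For $|u|\le2$ and $s\in[0,1]$, (11) gives $|g(s/2,su/2)|\le\|g\|e^{8N/\gamma}$. Put $\nu=M^2/(4\pi^2)$. Because $Q$ is even, $g(s/2,su/2)$ is a polynomial of degree at most $N$ in
$$Y=\frac{(1+\nu)s^2}{1+\nu s^2}\in[0,1].$$
It vanishes at $Y=0$, and $Y\le\gamma^2s^2$. Markov's inequality bounds it by $2N^2\gamma^2s^2\|g\|e^{8N/\gamma}$. Summing over $s=1/k$ and using part 2 of Lemma 2, we get
$$|f(1/2,u/2)|\le C(N\gamma)^4e^{8N/\gamma}\|f\|\qquad(|u|\le2).$$
On $[-1,1]$, the Taylor polynomial of degree $n$ in $u$ has error at most $2^{-n}$ times this bound. The functional $P'-P$ annihilates that polynomial.

**Part (b).** In the variables $(t,x_2)=(Mx_1,x_2)$, the space $V_N$ does not depend on $M$. Fix a basis among the functions $t^jx_2^l\psi^{(j+l)}(t)$ with $2\le j+l\le N$. For $M\ge2$, the box $|t|\le1$, $|x_2|\le1/2$ corresponds to a subset of $\mathbb B$. By analyticity, the supremum over this box is a norm on $V_N$. The coefficients of $f$ are therefore at most $C_N\|f\|$. Now evaluate at $t=M/2$, using $|\psi^{(j)}(t)|\le C_je^{-|t|}$ for $j\ge2$. ∎

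### B.5 Proof of Theorem 3

Since $R\ge\max(1,M)$, we have $\gamma\le2R$, $\rho\ge r\ge1/7$ and $(1-r)^{-1}\le CR$.

**Upper bound.** Proposition 1 with real $\omega$ bounds the Hessian gap by $A$ throughout $\Gamma$. Taylor's formula at $\theta^*$ gives $\mathrm T_\Gamma\le2R^2A\le C(NR)^6\rho^N$.

**First lower bound.** Let $K=K_{Re_2}$. By (2), Proposition 2 and $K(0)=0$, we have $\mathcal E(R,N)\ge\operatorname{dist}(K,V_N)$. Suppose that some $f=\Lambda\psi\in V_N$ satisfies
$$\|K-f\|\le\varepsilon:=c_1\rho^N(NR)^{-8},\qquad 0<c_1\le1/2.$$
Then $K-f=\Lambda'\psi$, where
$$\Lambda'h=h(Re_2)-h(\theta^*)-\nabla h(\theta^*)\cdot(Re_2-\theta^*)-\Lambda h.$$

*Step 1: pass to $\phi$.* We have $\|f\|\le3R$. Lemma 2 then bounds $(K-f)(sv)$ by $C^NR^3$ for complex $|s|\le1/(4R)$. By (4) and Lemma 1,
$$\|\Lambda'\phi\|\le CR^3N^2\varepsilon\log^2(1/c_1).\tag{12}$$

*Step 2: pass to monomials.* Identify $\mathbb R^2$ with $\mathbb C$, and write $\theta=2\pi w/(1-|w|^2)$ with $w=|w|e^{i\varphi}$ in the unit disc. The heads $\theta^*$ and $Re_2$ become $w=a$ and $w=ir$.

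Let $v_\varphi=(\cos\varphi,\sin\varphi)$, and let $U_n$ be the Chebyshev polynomials of the second kind. Their generating function gives
$$1-\tfrac12x\cdot\nabla_x\phi(\theta\cdot x)=\frac1{1+(\theta\cdot x)^2/\pi^2}=(1-|w|^2)\sum_{n\text{ even}}(-1)^{n/2}|w|^nU_n(v_\varphi\cdot x).\tag{13}$$
The ridge orthogonality relation (Logan and Shepp, 1975) states that
$$\frac1\pi\int_{\mathbb B}U_n(v_\varphi\cdot x)U_{n'}(v_{\varphi'}\cdot x)\,dx=\frac{\delta_{nn'}}{n+1}\sum_{j=0}^ne^{i(2j-n)(\varphi-\varphi')}.$$
For $j,l\ge0$ with $n=j+l$ even, put
$$W_{jl}(x)=(-1)^{n/2}(n+1)\int_0^{2\pi}U_n(v_{\varphi'}\cdot x)e^{i(j-l)\varphi'}\frac{d\varphi'}{2\pi}.$$
Integrating (13) against $W_{jl}/\pi$ gives $(1-|w|^2)w^j\bar w^l$. Both $W_{jl}$ and its gradient are bounded by $(n+1)^4$, since $|U_n|\le n+1$. Apply $\Lambda'$, which kills constants, and integrate by parts in $x$. This gives
$$\big|\Lambda'[(1-|w|^2)w^j\bar w^l]\big|\le C(n+1)^4\|\Lambda'\phi\|.\tag{14}$$

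*Step 3: an extremal test function.* The function
$$X(\zeta)=\frac12\Big(\frac{1-i\zeta_1}{1+i\zeta_1}+\frac{1+i\zeta_2}{1-i\zeta_2}\Big)$$
has positive real part on the bidisc, and $X(w,\bar w)=(1-|w|^2)/|1+iw|^2$. Let $m\in\{N+1,N+2\}$ be even, and let $\tau=1-1/m$. Define
$$F(\zeta)=\frac{X(\tau\zeta)-X(\tau a,\tau a)}{X(\tau\zeta)+X(\tau a,\tau a)},\qquad H(\zeta)=F(\zeta)^m+F(-\zeta)^m.$$
The function $F$ vanishes at $\pm(a,a)$ and is real at the points $(w,\bar w)$. Moreover,
$$F(ir,-ir)=\frac{\tau r+\tau^2a^2}{1+\tau^3a^2r}\ge\tau^2\rho.$$
Since $H(w,\bar w)$ vanishes to order at least $m>N$ at $w=a$,
$$\Lambda'[(1-|w|^2)H(w,\bar w)]=(1-r^2)H(ir,-ir)\ge c\rho^N/R.$$

On the other hand, $H$ is even and bounded by $2$ on the bidisc of radius $1/\tau$. Its coefficients of total degree $n$ are thus at most $2\tau^n$ in modulus. Summing (14) bounds the same quantity by $CN^6\|\Lambda'\phi\|$. Together with (12), this gives $c\le Cc_1\log^2(1/c_1)$, which is false for a small absolute $c_1$.

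**Second lower bound.** For $R<24\pi$ it follows from the first bound, so assume $R\ge24\pi$. On the segment of Theorem 2, $K$ equals $\psi(Ru/2)$ plus an affine function of $u$. By (4) and (5),
$$\psi\big(\tfrac R2\sin\vartheta\big)=\text{const}-\sum_{j\ge1}b_j\cos2j\vartheta,\qquad b_j\ge\frac2je^{-4\pi j/R}.$$
Indeed, every $k$ contributes positively to $b_j$, and the term $k=1$ has $\omega=e^{-\operatorname{arsinh}(2\pi/R)}$.

The function $\cos(4n\vartheta)\,\mathrm{Fej}_n(2\vartheta)$ has mean absolute value at most one. It annihilates polynomials of degree at most $n$ in $\sin\vartheta$. It tests the $b_j$ with $n<j<3n$, with nonnegative weights of total $n/2$. So every polynomial of degree at most $n$ has uniform error at least $\frac13e^{-12\pi n/R}$ in approximating $\psi(Ru/2)$.

As in Proposition 2, there are then laws of $u$ with $n$ equal moments whose expectations of $K$ differ by at least $\frac23e^{-12\pi n/R}$. Theorem 2(a) gives
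$$\mathcal E(R,N)\ge\tfrac23e^{-12\pi n/R}-CR(N\gamma)^4e^{8N/\gamma}2^{-n}.$$
Take $n=\lceil C_1(N/\gamma+R)\rceil$, with $C_1$ a large absolute constant. Since $\gamma\le2R$, the subtracted term is at most $\frac13e^{-n/2}\le\frac13e^{-12\pi n/R}$. Hence $\mathcal E(R,N)\ge ce^{-CN/(\gamma R)}$. ∎

## C Proof of Corollaries

*Proof of Corollary 1.* For $R\ge1$, equation (3) gives $\log(1/\rho)\ge c/(\gamma R)$ and $\log(1/r)\ge c/R$. The bounds on $N$ follow from Theorem 3 and $\gamma\le2R$.

Now suppose the even moments agree up to order $n\ge2$. By (1), the derivatives of orders $2,\dots,n$ agree at the head $0$. Apply Proposition 1 at that head, where $\rho=r$. Taylor's formula at the common minimizer $\theta^*$ gives $\mathrm T_\Gamma\le C(nR)^6r^n$. This is at most $\varepsilon$ for $n=\lceil CR\log(R/\varepsilon)\rceil$. ∎

## D More Related Work

**Derivative matching.** Hemati et al. (2023) observe that Hessian alignment matches covariances weighted by the predictions. Chen et al. (2025) compute the weights at every order and propose the duality studied here. Neither paper bounds the unweighted moments or proves a lower bound.

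**Feature moments.** Zellinger et al. (2020) derive adaptation bounds from finitely many moments under smoothness conditions. Musco et al. (2024) analyze Chebyshev moments as a stable normalization. Huggins et al. (2017) prove that moments approximate the logistic loss exponentially well, so the feature half of Corollary 1 is essentially theirs. The decomposition (1) appears in Patrini et al. (2016).

**Mathematical tools.** Constructing moment-matched laws from best approximation is standard; see Cai and Low (2011). Our bidisc coordinates are a form of the classical description of the complex crown of the hyperbolic plane (Akhiezer and Gindikin, 1990). Kosiński et al. (2014) solved the extremal problem with two poles in the bidisc. The disc in Proposition 1 and the test function in Theorem 3 are explicit instances of their extremal objects, up to a dilation. Lemma 3 is a restricted range inequality of the type studied by Mhaskar and Saff (1985).
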